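\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\DeclareMathOperator{\dist}{dist}
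\DeclareMathOperator{\arsinh}{arsinh}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Acceleration Across Spectral Gaps:\\ Clustered Curvature Beyond Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of conjugate gradients benefits from gaps in the spectrum of the Hessian, whatever the multiplicities of the eigenvalues. We show that the same benefit is available, globally and from gradients alone, for non-quadratic convex functions. Suppose that the Hessian stays within $\delta$ of an unknown matrix with spectrum in a set $\Sigma$. Then the smoothness constant $L$ in the accelerated bound of Diakonikolas and Orecchia can be replaced by an effective constant, defined through a Green's function, that may be arbitrarily smaller. For every $\Sigma$, the resulting rate is optimal up to a factor polynomial in the smaller of the number of clusters and $\log(2L/\delta)$. The main tool is a linear iteration that tolerates adversarial gradient errors. It attains the exact minimax rate in that error model, for every $\Sigma$.
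\end{abstract}

\section{Introduction}

The method of conjugate gradients (CG)~\cite{HS52} and Nesterov's method~\cite{Nes83} have the same order of worst-case complexity, the first on convex quadratics and the second on all smooth convex functions. Diakonikolas and Orecchia~\cite[Theorem 2.3]{DO19note} explained this with a single duality gap argument. For an $L$-smooth and $\mu$-strongly convex $f$, every method that meets their two conditions satisfies
\begin{equation}\label{eq:DO}
f(\vy_k)-f(\vx^*)\le \min\Big\{\frac{4}{(k+1)(k+2)},\Big(1-\sqrt{\frac{\mu}{L}}\Big)^k\Big\}\frac{(L-\mu)R^2}{2},\qquad R=\|\vx_0-\vx^*\|.
\end{equation}
The best bound expressible through $\mu$ and $L$ is now known exactly~\cite{Dro26}, and it has the same order of complexity as~\eqref{eq:DO}.

However, CG can be far faster than any such bound suggests. If the eigenvalues lie in two narrow clusters, its iteration count stays bounded as the clusters move apart, even when both have very high multiplicity. The usual proof evaluates a polynomial at one fixed matrix. For a non-quadratic function, each gradient reflects a different matrix, and an error made at one step can be amplified by the later ones.

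In this note, we extend this behavior to non-quadratic functions. We describe $f$ by a set $\Sigma$ and a number $\delta$: the map $\nabla f$ differs by a $\delta$-Lipschitz map from an unknown symmetric matrix with spectrum in $\Sigma$. The setting of~\eqref{eq:DO} is the case $\Sigma=\{\mu\}$, $\delta=L-\mu$. To each pair $(\Sigma,\delta)$ we attach an \emph{effective smoothness} $\Leff\in[\delta/4,\,L/3]$. For $\delta\ge\mu$, our main result (Theorem~\ref{thm:main}) gives a deterministic method whose error after $k\ge\sqrt{\hat L/\delta}$ gradient queries is at most
$$
\frac{\hat LR^2}{k^2}\exp\Big(-k\sqrt{\mu/\hat L}\Big),\qquad \hat L=C\min\{L,\;s^{C}\Leff\}.
$$
Here $C$ is an absolute constant, and $s$ is the smaller of the number of clusters and $\log_2(2L/\delta)$. A lower bound of the same form, with a constant multiple of $\Leff$ in place of $\hat L$, holds already for the quadratics in the class. For example, if $\Sigma$ consists of two distant points, then $\hat L=O(\delta)$ however large $L$ is.

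The proof rests on a second result, which is exact (Theorem~\ref{thm:exact}). Suppose that the gradient of a quadratic is corrupted by arbitrary errors of size $\delta\|\vx-\vx^*\|$, where $\delta<\mu$. Then the minimax convergence factor is $e^{-\Gamma(0)}$, where $\Gamma$ is the Green's function of the complex $\delta$-neighborhood of $\Sigma$. In particular, errors that change with every query are asymptotically no worse than the worst fixed linear perturbation.

We count oracle queries only, and we do not optimize absolute constants. When $\Sigma=\{\mu\}$, the main theorem recovers~\eqref{eq:DO} only up to such constants.

\subsection{Related Work}

In terms of $\mu$ and $L$, exactly optimal methods were found by Kim and Fessler~\cite{KF16} for $\mu=0$, by Taylor and Drori~\cite{TD23,DT22} for the distance to the minimizer, and by Drori~\cite{Dro26} for the function value. For $\mu>0$, the optimal asymptotic factor for the distance is $1-\sqrt{\mu/L}$. Another common analysis of CG and accelerated methods, also in terms of $\mu$ and $L$, is due to Karimi and Vavasis~\cite{KV17}. Liu et al.~\cite{LZX23} obtain faster rates from eigenvalue decay, assuming a Lipschitz Hessian in the non-quadratic case. Decay limits the number of large eigenvalues, whereas we allow arbitrary multiplicities.

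The closest work is that of Kelner et al.~\cite{KMS22}, who minimize sums of smooth strongly convex functions on unknown orthogonal subspaces. Their blocks may be far from quadratic, but they may not interact, and their bound carries a logarithmic factor for each block. Neither their class nor ours contains the other. Oymak~\cite{Oym21} treats two weakly coupled clusters. Goujaud et al.~\cite{GSD22} exploit spectral gaps for quadratics, and locally for other functions. If products with the quadratic part can be computed separately, sliding methods~\cite{LO22,KBB22} apply. We have access only to $\nabla f$, and we assume no continuity of the Hessian.

For linear systems, the description of convergence rates by Green's functions is classical~\cite{ENV85,DTT98}. Greenbaum~\cite{Gre89} related slightly perturbed CG to exact CG on a spectrum thickened into small intervals, and our theorem is similar in spirit. Pseudospectral bounds for a fixed perturbation appear in~\cite{SEM13}. Inexact Krylov theory~\cite{SS03} collects the errors of $k$ products into one perturbation, whose norm can reach $\sqrt{k}\,\delta$. Our argument avoids this growth.

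Several ingredients are borrowed. The outer loop is the scheme of Monteiro and Svaiter~\cite{MS13} (see~\cite{BTB22} for strong convexity), which we analyze with the gap technique of~\cite{DO19,DO19note}. The inner analysis is a small-gain argument~\cite{Zam66}; for control methods in optimization, see~\cite{LRP16,UPS23}. Extremal problems in Hardy spaces outside several curves go back to Widom~\cite{Wid69}, and the resisting oracle to Nemirovski and Yudin~\cite{NY83}. The new step is to read off the coefficients of the method from such a space, so that the small-gain condition holds for all of $\Sigma$ at once.

\subsection{Preliminaries}

All norms on $\rr^n$ are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{definition}\label{def:class}
Let $\Sigma\subset[0,\infty)$ be compact, let $\mu=\min\Sigma$, and let $\delta>0$. The class $\cF(\Sigma,\delta)$ consists of the differentiable $\mu$-strongly convex functions $f:\rr^n\to\rr$, in any dimension, that have a minimizer $\vx^*$ and satisfy
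$$
\|\nabla f(\vx)-\nabla f(\vy)-\mA(\vx-\vy)\|\le\delta\|\vx-\vy\|\qquad\forall\vx,\vy\in\rr^n
$$
for some symmetric matrix $\mA$ with all eigenvalues in $\Sigma$.
\end{definition}

Every such $f$ is $L$-smooth with $L:=\max\Sigma+\delta$. The matrix $\mA$ is never available to the method.

\paragraph{Green's Functions}
Call a compact set $K\subset\cc$ \emph{admissible} if its complement is connected and it has finitely many components, none of them a point. Finite unions of nondegenerate real intervals and of closed $r$-neighborhoods of real compact sets are admissible. The Green's function $\Gamma_K$ is continuous on $\cc$, zero on $K$, positive and harmonic off $K$, and equal to $\log|z|+O(1)$ at infinity. The harmonic measure $\omega_z$ is the law of the point at which planar Brownian motion started at $z\notin K$ first hits $K$. We use the following standard facts~\cite{Ran95,GM05}.
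\begin{enumerate}
\item[(G1)] $\Gamma_K(z)=\int\log|z-t|\,d\nu(t)+\mathrm{const}$ for a probability measure $\nu$ on $K$.
\item[(G2)] If $u$ is subharmonic and bounded above off $K$, and upper semicontinuous up to $\partial K$, then $u(z)\le\int u\,d\omega_z$. In particular, $|p(z)|\le e^{k\Gamma_K(z)}\max_K|p|$ for polynomials $p$ of degree at most $k$.
\item[(G3)] If $K\subset K'$ and $z\notin K'$, then $\Gamma_K(z)-\Gamma_{K'}(z)=\int\Gamma_K\,d\omega'_z$, where $\omega_z'$ is the harmonic measure for $K'$. Hence $0\le\Gamma_K-\Gamma_{K'}\le\max_{K'}\Gamma_K$.
\item[(G4)] The disk with center $a$ and radius $r$ has $\Gamma(z)=\log(|z-a|/r)$ outside it. For an interval, $\Gamma_{[a,b]}(a-d)=2\arsinh\sqrt{d/(b-a)}$ for $d\geq 0$, and the level curves are the ellipses with foci $a,b$.
\end{enumerate}

\begin{definition}\label{def:leff}
Let $E=(\Sigma+[-\delta,\delta])\cap[\mu,\infty)$. This is a finite union of disjoint intervals of length at least $\delta$, which we call \emph{clusters}. Define
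$$
\gamma=\Gamma_E(\mu-\delta),\qquad \Leff=\frac{\delta}{\gamma^2},\qquad s=\min\big\{\text{number of clusters},\ \log_2(2L/\delta)\big\}.
$$
\end{definition}

Since $[\mu,\mu+\delta]\subset E\subset[\mu,\mu+L]$, facts (G3) and (G4) give $2\arsinh\sqrt{\delta/L}\le\gamma\le2\arsinh 1<2$. It follows that $\delta/4\le\Leff\le L/3$.

\section{Generic Acceleration: One Condition on the Step}\label{sec:outer}

We first isolate the property of a step that yields acceleration. The result of this section is essentially known~\cite{MS13,BTB22}, and we prove it in the form that we need. It uses only that $f$ is differentiable and $\mu$-strongly convex.

Let $\lambda_1,\lambda_2,\dots$ be positive numbers with $\lambda_j\ge\mu$. Put $A_0=0$ and $\alpha_j=1+\mu A_j$, and define $a_j>0$ by
$$
\lambda_ja_j^2=A_j\alpha_{j-1},\qquad A_j=A_{j-1}+a_j .
$$

\paragraph{Upper Bound} The method maintains points $\vy_j$, starting from $\vy_0=\vx_0$. The upper bound is $f(\vy_j)$.

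\paragraph{Lower Bound} Let $\vv_j$ minimize the quadratic model
$$
m_j(\vu)=\frac12\|\vu-\vx_0\|^2+\sum_{i=1}^ja_i\Big(f(\vy_i)+\innp{\nabla f(\vy_i),\vu-\vy_i}+\frac{\mu}{2}\|\vu-\vy_i\|^2\Big).
$$
Strong convexity gives $m_j(\vv_j)\le m_j(\vx^*)\le R^2/2+A_jf(\vx^*)$. Therefore the scaled gap $G_j=A_jf(\vy_j)-m_j(\vv_j)+R^2/2$ satisfies $G_j\ge A_j(f(\vy_j)-f(\vx^*))$ and $G_0=R^2/2$.

\begin{proposition}\label{prop:outer}
Let $a_j'=a_j\alpha_{j-1}/\alpha_j$ and $\vx_j=(A_{j-1}\vy_{j-1}+a_j'\vv_{j-1})/(A_{j-1}+a_j')$. Suppose that every $\vy_j$, $j\geq 1$, satisfies
\begin{equation}\label{eq:step}
\|\nabla f(\vy_j)+\lambda_j(\vy_j-\vx_j)\|\le\lambda_j\|\vy_j-\vx_j\|.
\end{equation}
Then, with $\tau_j=\sum_{i=1}^j\lambda_i^{-1/2}$,
$$
f(\vy_j)-f(\vx^*)\le\frac{32R^2}{\tau_j^2}\exp\big(-\sqrt{\mu}\,\tau_j/4\big).
$$
\end{proposition}
\begin{proof}
Write $\vg=\nabla f(\vy_j)$ and $\vw=(\alpha_{j-1}\vv_{j-1}+\mu a_j\vy_j)/\alpha_j$. We have $m_{j-1}(\vu)=m_{j-1}(\vv_{j-1})+\frac{\alpha_{j-1}}{2}\|\vu-\vv_{j-1}\|^2$. By convexity of the squared norm,
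\begin{align*}
m_j(\vv_j)-m_{j-1}(\vv_{j-1})&\ge a_jf(\vy_j)+\min_{\vu}\Big\{a_j\innp{\vg,\vu-\vy_j}+\frac{\alpha_j}{2}\|\vu-\vw\|^2\Big\}\\
&=a_jf(\vy_j)+a_j'\innp{\vg,\vv_{j-1}-\vy_j}-\frac{a_j^2}{2\alpha_j}\|\vg\|^2 .
\end{align*}
Together with $f(\vy_{j-1})\ge f(\vy_j)+\innp{\vg,\vy_{j-1}-\vy_j}$, this gives
$$
G_j-G_{j-1}\le\frac{a_j^2}{2\alpha_j}\|\vg\|^2-(A_{j-1}+a_j')\innp{\vg,\vx_j-\vy_j}.
$$
Squaring~\eqref{eq:step} shows that $\innp{\vg,\vx_j-\vy_j}\ge\|\vg\|^2/(2\lambda_j)$. Also $A_{j-1}+a_j'\ge A_j\alpha_{j-1}/\alpha_j=\lambda_ja_j^2/\alpha_j$. Hence $G_j\le G_{j-1}$, and $f(\vy_j)-f(\vx^*)\le R^2/(2A_j)$.

We now bound $A_j$ from below. Since $(\alpha_j-\alpha_{j-1})^2=\mu^2A_j\alpha_{j-1}/\lambda_j\le\alpha_j\alpha_{j-1}$, we have $\alpha_j\le4\alpha_{j-1}$. Thus
$$
\int_{A_{j-1}}^{A_j}\frac{dt}{\sqrt{t(1+\mu t)}}\ge\frac{a_j}{\sqrt{A_j\alpha_j}}\ge\frac{1}{2\sqrt{\lambda_j}}.
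$$
Summing gives $A_j\ge\mu^{-1}\sinh^2(\sqrt\mu\,\tau_j/4)$, which is read as $\tau_j^2/16$ when $\mu=0$. The inequality $\sinh x\ge\frac x2e^{x/2}$ for $x\ge0$ finishes the proof.
\end{proof}

The gradient step $\vy_j=\vx_j-\frac1L\nabla f(\vx_j)$ satisfies~\eqref{eq:step} with $\lambda_j=L$, using two queries. In general, if~\eqref{eq:step} can be met with parameter $\lambda$ using $N$ queries, then $\lambda N^2$ takes the place of $L$. We will achieve $\lambda=O(\delta)$ and $N=O(s^C/\gamma)$.

\section{Krylov Rates with Perturbed Gradients}\label{sec:inner}

Let $S\subset(0,\infty)$ be compact. An \emph{$(S,\delta)$-oracle} answers a query $\vx$ with any vector $\vg(\vx)$ such that
\begin{equation}\label{eq:oracle}
\|\vg(\vx)-\mA(\vx-\vx^*)\|\le\delta\|\vx-\vx^*\|.
\end{equation}
Here $\vx^*$ is an unknown point and $\mA$ is an unknown symmetric matrix with spectrum in $S$. The errors may depend on the whole history.

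\subsection{The Iteration and Its Error}

The idea is to encode the errors $\vx_j-\vx^*$ as the coefficients of a series in $1/z$. We choose the norm on such series so that division by $z-a$ has norm at most $1/r$ for every $a\in S$. If $r>\delta$, the perturbations then cannot accumulate.

\begin{lemma}\label{lem:inner}
Let $m=\min S$, $\delta<r<m$, $\beta=m/r$, and $K=\{z\in\cc:\dist(z,S)\le r\}$. Suppose that
$$
\theta:=\frac{3\beta^3r}{r-\delta}\,e^{-k\Gamma_K(0)}\le\frac12 .
$$
There is a method, with coefficients depending only on $S,\delta,r,k$, that makes $k$ queries to any $(S,\delta)$-oracle and returns $\bar\vx$ with
$$
\|\bar\vx-\vx^*\|\le\theta\|\vx_0-\vx^*\|,\qquad\|\vg(\bar\vx)\|\le4m\theta\|\vx_0-\vx^*\|.
$$
\end{lemma}
\begin{proof}
\emph{The space.} Let $\cR$ be the space of real rational functions that vanish at infinity and have all their poles in $S$. Put $\|F\|^2=\int|F|^2d\omega_0$, where $\omega_0$ is the harmonic measure for $K$ at the origin. Let $\cJ$ be the space of real series $c_1z^{-1}+\dots+c_kz^{-k}$, with products taken modulo $z^{-k-1}$, and let $[F]\in\cJ$ be the truncated expansion of $F$ at infinity. The functions $(z-m)^{-j}$ show that $F\mapsto[F]$ maps $\cR$ onto $\cJ$. Give $\cJ$ the quotient seminorm
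$$
\|\xi\|=\inf\{\|F\|:F\in\cR,\ [F]=\xi\}.
$$
It comes from a positive semidefinite form. The form is definite: by (G2) and Harnack's inequality, $|F|$ is at most a fixed multiple of $\|F\|$ on a large circle, and Cauchy's formula then bounds the coefficients of $[F]$. On the support of $\omega_0$ we have $|z-a|\ge r$ for all $a\in S$. Therefore
\begin{equation}\label{eq:gain}
\big\|[(z-a)^{-1}]\big\|\le\frac1r,\qquad\big\|[(z-a)^{-1}\xi]\big\|\le\frac{\|\xi\|}{r}\qquad(a\in S,\ \xi\in\cJ).
\end{equation}

\emph{The method.} Apply Gram--Schmidt to $z^{-k},\dots,z^{-1}$, in this order. This gives an orthonormal basis $\phi_1,\dots,\phi_k$ of $\cJ$ with $\phi_j=O(z^{-j})$. In this basis, multiplication by $z^{-1}$ is a strictly lower triangular matrix $\mT$. Let $\mM$ be the matrix of multiplication by $(z-m)^{-1}$, let $b\in\rr^k$ be the coordinate vector of $z^{-1}$, and let $q=\mM b$. We show below that $q\neq0$. Assume for now that all $b_j\ne0$, and define
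\begin{equation}\label{eq:method}
\vx_j=\vx_0+\frac1{b_j}\sum_{i=1}^{j-1}\mT_{ji}\,b_i\,\vg(\vx_i)\quad(1\le j\le k),\qquad
\bar\vx=\sum_{j=1}^k\frac{b_j(\mM^Tq)_j}{\|q\|^2}\,\vx_j .
\end{equation}
The weights defining $\bar\vx$ sum to one.

\emph{The error.} Let $\vd=\vx_0-\vx^*$ and $\ve_j=\vg(\vx_j)-\mA(\vx_j-\vx^*)$. Consider the $\rr^n$-valued series
$$
X=\sum_jb_j(\vx_j-\vx^*)\phi_j,\qquad W=\sum_jb_j\ve_j\phi_j,
$$
with the natural norm, so that $\|X\|^2=\sum_jb_j^2\|\vx_j-\vx^*\|^2$. By~\eqref{eq:oracle}, $\|W\|\le\delta\|X\|$. The iteration~\eqref{eq:method} says exactly that $X=[z^{-1}(\vd+\mA X+W)]$. Subtract $[az^{-1}X]$ from both sides and multiply by $z/(z-a)$ to get
\begin{equation}\label{eq:resolvent}
X=\big[(z-a)^{-1}\big(\vd+(\mA-a\mI)X+W\big)\big]\qquad\text{for every }a\in\rr.
\end{equation}
Along an eigenvector of $\mA$ with eigenvalue $a\in S$, the middle term vanishes. Apply~\eqref{eq:gain} along each vector of an orthonormal eigenbasis and sum the squares. By the triangle inequality, $\|X\|\le(\|\vd\|+\|W\|)/r$. Since $\|W\|\le\delta\|X\|$,
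$$
\|X\|\le\frac{\|\vd\|+\|W\|}{r}\le\frac{\|\vd\|}{r-\delta}.
$$
Thus $\|\mM X\|\le\|\vd\|/(r(r-\delta))$ by~\eqref{eq:gain}. Identity~\eqref{eq:resolvent} with $a=m$ gives
$$
\|(\mA-m\mI)\mM X\|=\big\|X-[(z-m)^{-1}(\vd+W)]\big\|\le\frac{2\|\vd\|}{r-\delta}.
$$
Now $\bar\vx-\vx^*=\|q\|^{-2}\sum_jq_j(\mM X)_j$. Put $\theta'=1/(r(r-\delta)\|q\|)$. The Cauchy--Schwarz inequality yields
$$
\|\bar\vx-\vx^*\|\le\theta'\|\vd\|,\qquad\|(\mA-m\mI)(\bar\vx-\vx^*)\|\le2r\theta'\|\vd\|.
$$
By~\eqref{eq:oracle}, it follows that $\|\vg(\bar\vx)\|\le(2r+m+\delta)\theta'\|\vd\|\le4m\theta'\|\vd\|$.

\emph{The size of $q$.} The vector $q$ represents $[1/(z(z-m))]$. Let $F\in\cR$ be any function with this truncation, and put
$$
Q(z)=\frac{1}{(z-m)^2}-\frac{zF(z)}{z-m}.
$$
Then $Q\in\cR$, $Q(0)=m^{-2}$, and $Q=O(z^{-k-1})$ at infinity. So $\log|Q|+k\Gamma_K$ is subharmonic and bounded above off $K$. On $\partial K$ we have $|z/(z-m)|\le1+\beta\le2\beta$. By (G2) and Jensen's inequality,
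$$
\frac{e^{k\Gamma_K(0)}}{m^2}\le\|Q\|\le\frac{\beta^2}{m^2}+2\beta\|F\|.
$$
The assumption $\theta\le\frac12$ implies $e^{k\Gamma_K(0)}\ge6\beta^2$. Taking the infimum over $F$, we obtain $m^2\|q\|\ge\frac{5}{12\beta}e^{k\Gamma_K(0)}$, that is, $\theta'\le\frac45\theta$.

\emph{Vanishing coordinates.} We always have $b_1\neq0$. If another $b_j$ vanishes, replace $\phi_1$ by $\phi_1-\epsilon(\phi_2+\dots+\phi_k)$ and declare the new basis orthonormal. For $j\ge2$ this changes $b_j$ to $b_j+\epsilon b_1$, which is nonzero for small $\epsilon>0$. The norm on $\cJ$ changes by a factor $1+O(\epsilon)$. As $\delta<r$, the estimates above also change by a factor $1+O(\epsilon)$, independently of the oracle and of $n$. The margin between $\frac45\theta$ and $\theta$ absorbs this factor.
\end{proof}

\subsection{The Exact Rate}

The matching lower bound follows the classical pattern for Krylov methods.

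\begin{lemma}\label{lem:lower}
Let $K$ be admissible, with $0\notin K$ and $K\cap\rr\neq\emptyset$. Let $R>0$, and let $n$ be large enough in terms of $k$. For every deterministic method making $k$ queries, there are a real normal $n\times n$ matrix $\mB$ with spectrum in $K$ and a point $\vx^*$ with $\|\vx_0-\vx^*\|=R$ such that the output $\vx$ on the oracle $\vu\mapsto\mB(\vu-\vx^*)$ satisfies
$$
\|\vx-\vx^*\|\ge e^{-k\Gamma_K(0)}R .
$$
If $K\subset\rr$, then $\mB$ is symmetric, and the method may also be given the values of the quadratic with this gradient that vanishes at $\vx_0$.
\end{lemma}
\begin{proof}
Let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$. Applying (G2) to $\log|p|-k\Gamma_K$, and then Jensen's inequality, gives $\int|p|^2d\omega_0\ge e^{-2k\Gamma_K(0)}$. These integrals involve finitely many moments of $\omega_0$. By Carath\'eodory's theorem, we may replace $\omega_0$ by a probability measure on $K$ whose number of atoms is bounded in terms of $k$. Assign to each atom $x+iy$ the block $\big(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\big)$ and a vector in $\rr^2$ whose squared norm is the mass of the atom. This gives a block diagonal matrix $\mB_0$ and a unit vector $\vw$ with $\|p(\mB_0)\vw\|\ge e^{-k\Gamma_K(0)}$ for all such $p$.

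Assume $\vx_0=\mathbf 0$ and fix $a\in K\cap\rr$. We take $\mB=\mU\mB_0\mU^T+a(\mI-\mU\mU^T)$ and $\vx^*=R\,\mU\vw$, where the isometry $\mU$ is built during the run. Let $\cK_i=\mathrm{span}\{\mB_0\vw,\dots,\mB_0^i\vw\}$, and regard the output as query $k+1$. When query $\vu_i$ arrives, $\mU$ has been fixed on $\cK_{i-1}$. We commit to making $\mU(\cK_{i-1}^\perp)$ orthogonal to $\vu_1,\dots,\vu_i$, and we extend $\mU$ to $\cK_i$ accordingly. For large $n$ there is room to do so. Then $\mU^T\vu_i\in\cK_{i-1}$, and the answer to $\vu_i$, including the function value, depends only on the restriction of $\mU$ to $\cK_i$. At the end, $\mU^T(\vx-\vx^*)=-R\,p(\mB_0)\vw$ for some $p$ as above.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $0<\delta<\mu=\min\Sigma$ and $K=\{z\in\cc:\dist(z,\Sigma)\le\delta\}$. Let $\varepsilon_k$ be the minimax value of $\|\vx-\vx^*\|/\|\vx_0-\vx^*\|$, where $\vx$ is the output of a deterministic method with $k\geq1$ queries, and the worst case is over $(\Sigma,\delta)$-oracles in all dimensions. Then
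$$
e^{-k\Gamma_K(0)}\le\varepsilon_k\le17(k+1)\Big(\frac\mu\delta\Big)^3e^{-k\Gamma_K(0)}.
$$
In particular, $\lim_{k\to\infty}\varepsilon_k^{1/k}=e^{-\Gamma_K(0)}$.
\end{theorem}
\begin{proof}
Take $\mB$ from Lemma~\ref{lem:lower}. Replace each of its blocks by $a\mI$, where $a\in\Sigma$ is nearest to the eigenvalues of the block. This gives a symmetric $\mA$ with spectrum in $\Sigma$ and $\|\mB-\mA\|\le\delta$, which proves the lower bound.

For the upper bound, let $r=\delta(1+1/k)$, and let $K'$ be the closed $r$-neighborhood of $\Sigma$. By (G3) and (G4), $\Gamma_K\le\log(r/\delta)\le1/k$ on $K'$. If $r\ge\mu$, then $0\in K'$, the claimed bound exceeds one, and we return $\vx_0$. Otherwise, $\Gamma_{K'}(0)\ge\Gamma_K(0)-1/k$ by (G3). So the quantity $\theta$ of Lemma~\ref{lem:inner}, applied with radius $r$, is at most $3e(k+1)(\mu/\delta)^3e^{-k\Gamma_K(0)}$. Return $\bar\vx$ if $\theta\le\frac12$ and $\vx_0$ if not. In both cases the error ratio is at most $2\theta$.
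\end{proof}

\section{Acceleration with the Effective Smoothness}\label{sec:main}

Lemma~\ref{lem:inner} is governed by a complex neighborhood of the spectrum, while quadratic lower bounds are governed by the real set $E$. The next lemma compares the two. We thicken $E$ one dyadic scale at a time, and show that scale $j$ costs at most a fraction $O(1/j)$ of the Green's function.

\begin{lemma}\label{lem:thicken}
There is an absolute constant $C_0\ge100$ with the following property. If $K=\{z\in\cc:\dist(z,E)\le10\delta\}$, then every real $w\le\mu-C_0\delta$ satisfies
$$
\Gamma_K(w)\ge c\,s^{-C}\,\Gamma_E(w)\ge c\,s^{-C}\gamma .
$$
\end{lemma}
\begin{proof}
The second inequality follows from (G1). For the first, translate and rescale so that $w=0$ and $\delta=1$. Then $E\subset[C_0,\infty)$. Let $E_j=E\cap[2^j,2^{j+1}]$, and let $K_j$ be its closed $10$-neighborhood. We consider only indices with $E_j\neq\emptyset$, so $2^{j+1}\ge C_0$. Let $D$ be the union of $E$ and any of the sets $K_j$. It is admissible and lies in the sector $|\arg z|\le\pi/4$. Write $u=\Gamma_D$ and $\bar u(\rho)=\max_{|z|\le\rho}u(z)$. Let $p(\rho)$ be the probability that Brownian motion from $0$ reaches the circle $|z|=\rho$ before $D$.

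\emph{Step 1: $u(0)\ge c\,p(\rho)\,\bar u(8\rho)$ for all $\rho>0$.} By (G1), $u$ is subharmonic and $u(-\bar z)\ge u(z)$ when $\mathrm{Re}\,z\ge0$. So $\bar u(8\rho)$ is attained on the left half of the circle $|z|=8\rho$. Outside the sector, $u$ is positive and harmonic. Harnack's inequality, which is scale invariant, gives $u\ge c\,\bar u(8\rho)$ on the left half of $|z|=\rho$.

Next, reflect in the imaginary axis the excursion from that axis during which the Brownian path first reaches $|z|=\rho$. This preserves the law of the path. Indeed, the signs of the excursions of the real part are independent fair signs, independent of its absolute value and of the imaginary part, and the latter two determine the hitting time. A path that reaches the right semicircle without meeting $D$ becomes one that reaches the left semicircle without meeting $D$. Hence the second event has probability at least $p(\rho)/2$. Since $u(0)$ is the expected value of $u$ where the path first hits $D$ or the circle, the claim follows.

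\emph{Step 2: adding one scale.} For $x\in E_j$ and $|z-x|\le10$, consider the probability that Brownian motion from $z$ leaves the disk with center $x$ and radius $2^{j-1}$ before hitting $E$. Let $\eta_j$ be the supremum of these probabilities. Then $u\le\eta_j\bar u(2^{j+2})$ on $K_j$. A path from $0$ must cross $|z|=2^{j-1}$ to reach $K_j$. By (G3) and Step 1,
\begin{equation}\label{eq:onescale}
\Gamma_D(0)-\Gamma_{D\cup K_j}(0)\le p(2^{j-1})\,\eta_j\,\bar u(2^{j+2})\le C_1\eta_j\,\Gamma_D(0),
\end{equation}
where $C_1$ is absolute.

\emph{Step 3: summing over scales.} Each $x\in E$ is an endpoint of a segment $I\subset E$ of length $\frac12$. The function $\Gamma_I$ is at most $C$ within distance $10$ of $x$, and at least $cj$ at distance $2^{j-1}$. By the maximum principle, $\eta_j\le C/j$. Call $j$ \emph{exceptional} if $[2^{j-1},2^{j+2}]$ contains an endpoint of a cluster. If $j$ is not exceptional, then $E$ contains a full diameter of the disk in Step 2, and the harmonic measure of a half-disk gives $\eta_j\le C2^{-j}$.

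Each endpoint makes at most four indices exceptional. Moreover, in the original units, at most $3\log_2(2L/\delta)$ indices have $E_j\ne\emptyset$. So there are at most $8s$ exceptional indices, and $\sum_j\eta_j\le C(1+\log s)$. None of the constants so far depends on $C_0\geq100$. Choose $C_0$ so large that $C_1\eta_j\le\frac12$ for all $j$. Adding the sets $K_j$ one by one and using~\eqref{eq:onescale},
$$
\Gamma_K(0)\ge\Gamma_E(0)\prod_j(1-C_1\eta_j)\ge\Gamma_E(0)\,e^{-2C_1\sum_j\eta_j}\ge c\,s^{-C}\,\Gamma_E(0),
$$
as required.
\end{proof}

We can now combine the two loops.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every compact $\Sigma\subset[0,\infty)$ and every $\delta>0$ with $\delta\ge\mu=\min\Sigma$. Put $\hat L=C\min\{L,s^C\Leff\}$.
\begin{enumerate}
\item[(i)] There is a deterministic method, depending only on $\Sigma$ and $\delta$, whose output $\vy$ after any number $k\ge\sqrt{\hat L/\delta}$ of gradient queries satisfies, for every $f\in\cF(\Sigma,\delta)$,
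\begin{equation}\label{eq:main}
f(\vy)-f(\vx^*)\le\frac{\hat L\,\|\vx_0-\vx^*\|^2}{k^2}\exp\Big(-k\sqrt{\mu/\hat L}\Big).
\end{equation}
\item[(ii)] For every $k\ge1$, $R>0$, and deterministic method making $k$ queries for $(f,\nabla f)$, there is a quadratic $f\in\cF(\Sigma,\delta)$ with $\|\vx_0-\vx^*\|=R$ on which the output $\vy$ satisfies
$$
f(\vy)-f(\vx^*)\ge\frac{R^2}{240}\min\Big\{\delta,\frac{\Leff}{k^2}\Big\}\exp\Big(-8k\sqrt{\mu/\Leff}\Big).
$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\lambda=C_0\delta$. Given $\vx$, let $\hat\vx$ minimize $h(\vu)=f(\vu)+\frac\l2\|\vu-\vx\|^2$ with $\l:=\lambda$. By Definition~\ref{def:class}, $\nabla h$ is a $(\Sigma+\lambda,\delta)$-oracle with matrix $\mA+\lambda\mI$ and solution $\hat\vx$. Apply Lemma~\ref{lem:inner} to it, starting at $\vx$, with $r=2\delta$. Then $m=\mu+\lambda\le2\lambda$ and $\beta\le C_0$. The set $K$ of that lemma, shifted by $-\lambda$, lies within $10\delta$ of $E$. So $\Gamma_K(0)\ge c\,s^{-C}\gamma$, by Lemma~\ref{lem:thicken} and (G3).

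After $\lceil\log(54C_0^3)/\Gamma_K(0)\rceil$ queries we have $\theta\le\frac19$, and the output $\bar\vx$ satisfies
$$
\|\nabla f(\bar\vx)+\lambda(\bar\vx-\vx)\|\le\tfrac89\lambda\|\vx-\hat\vx\|\le\lambda\|\bar\vx-\vx\|.
$$
This is~\eqref{eq:step}. Including one query at $\bar\vx$, and using $\gamma<2$, the step takes $N\le Cs^C/\gamma$ queries. Thus $\lambda N^2\le Cs^C\Leff$. Use either this step or the gradient step ($\lambda=L$, $N=2$), whichever has the smaller $\lambda N^2$. Fix the constant in $\hat L$ so that $\hat L\ge128\lambda N^2$. Since $\lambda\ge\delta$, the condition $k\ge\sqrt{\hat L/\delta}$ implies $k\ge N$. The method therefore completes $j\ge k/(2N)$ steps, so $\tau_j\ge k/(2N\sqrt\lambda)$. Proposition~\ref{prop:outer} now gives~\eqref{eq:main}.

(ii) Let $t=\frac1{16}\min\{\delta,\Leff/k^2\}$, $\zeta=\mu+t$, $D=E\cap[\zeta,\infty)$, and $u=\Gamma_D$. By (G1), $u(z)\le u(\zeta-|z-\zeta|)$, and $u$ is decreasing on $(-\infty,\zeta]$. In particular, $u\le u(\mu-\delta)$ on the disk with center $\zeta$ and radius $\delta-t$. Also, $u$ vanishes on the radius $[\zeta,\mu+\delta]$ of this disk. In the slit disk, the circle has harmonic measure $\frac4\pi\arctan\sqrt{d/(\delta-t)}$ as seen from $\zeta-d$. Consequently,
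\begin{equation}\label{eq:slit}
u(\zeta-d)\le2\sqrt{d/\delta}\;u(\mu-\delta)\qquad(0\le d\le\delta+t),
\end{equation}
where the range $d\ge\delta-t$ follows from monotonicity alone.

By (G3) and~\eqref{eq:slit} with $d=t$,
$$
u(\mu-\delta)\le\gamma+u(\mu)\le\gamma+\tfrac12u(\mu-\delta).
$$
So $u(\mu-\delta)\le2\gamma$, and~\eqref{eq:slit} with $d=\zeta$ gives $u(0)\le4\sqrt{\zeta/\Leff}$. Apply Lemma~\ref{lem:lower} to $D$. The resulting quadratic belongs to $\cF(\Sigma,\delta)$, since its eigenvalues are at least $\zeta\geq\mu$ and lie within $\delta$ of $\Sigma$. On it,
$$
f(\vy)-f(\vx^*)\ge\frac{\zeta R^2}{2}e^{-2ku(0)}\ge\frac{tR^2}{2}\exp\Big(-8k\sqrt{\mu/\Leff}-2\Big),
$$
where we used $\sqrt\zeta\le\sqrt\mu+\sqrt t$ and the choice of $t$. Finally, $32e^2<240$.
\end{proof}

Thus, for every $\Sigma$, the full class $\cF(\Sigma,\delta)$ admits the same rate as its quadratic members, up to the factor $Cs^C$. For a bounded number of clusters this factor is a constant, uniformly in their positions and lengths.

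\subsection{Special Cases and Extensions}

\paragraph{Nesterov Acceleration and Conjugate Gradients}
The class $\cF(\{\mu\},L-\mu)$ consists of all $L$-smooth $\mu$-strongly convex functions with a minimizer. For $L\ge2\mu$, bound~\eqref{eq:main} recovers~\eqref{eq:DO} up to absolute constants in the prefactor and the exponent. Moreover, all points produced by our method lie in $\vx_0$ plus the span of the earlier gradients. On quadratics, CG therefore inherits~\eqref{eq:main}, by the comparison used in~\cite{DO19note}.

\paragraph{Penalty Functions}
Let $f(\vx)=h(\vx)+\frac\rho2\|\mB\vx-\mathbf b\|^2$, where $h$ is $\delta$-smooth and $\mu$-strongly convex with $\mu>0$, and $\rho\ge2\delta$. Suppose that the nonzero eigenvalues of $\mB^T\mB$ lie in $[1,\chi]$. Take $\mA=\mu\mI+\rho\mB^T\mB$ and $\Sigma=\{\mu\}\cup[\mu+\rho,\mu+\rho\chi]$. Then $s\le2$ and $E-\mu\subset[0,\delta]\cup[\rho/2,2\rho\chi]$.

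Let $p$ be a Chebyshev polynomial of the second interval, scaled so that $p(0)=1$. Degree $O(\sqrt\chi\log(\rho\chi/\delta))$ makes $|p|\le\delta/(4\rho\chi)$ on that interval. Then $|(z-\delta/2)p(z)|$ is at most $\delta/2$ on $E-\mu$, and at least $3\delta/2$ at $-\delta$. By (G2),
$$
\hat L=O\big(\delta\chi\log^2(\rho\chi/\delta)\big),\qquad\text{whereas}\qquad L\ge\rho\chi .
$$
The query count is thus logarithmic in the penalty parameter, although the two terms of $f$ are never accessed separately. If $\chi=1$, the polynomial $(z-\delta/2)(z-\rho)$ gives $\gamma\ge\frac12\log\frac32$, so $\hat L=O(\delta)$.

\paragraph{Small Perturbations}
When $\delta<\mu$, the upper bound of Theorem~\ref{thm:exact} applies directly to $\nabla f$. By Lemma~\ref{lem:lower}, no deterministic method can decrease the distance with a worst-case exponent larger than $\Gamma_E(0)$. If $\delta\le\mu/C_0$, Lemma~\ref{lem:thicken} with $w=0$ shows that our exponent is at least $c\,s^{-C}\Gamma_E(0)$. If $\mu/C_0<\delta<\mu$, the proof of Theorem~\ref{thm:main}(i) still applies, as it uses only $\mu\le C_0\delta$. In this range $\Gamma_E(0)\le C\gamma$, by Harnack's inequality. So the exponent is optimal up to $Cs^C$ for all $\mu,\delta>0$.

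There is a gain even without gaps. The $\delta$-neighborhood of $\Sigma$ lies in the ellipse $|z-\mu|+|z-L|\le L-\mu+2\delta$. By (G3) and (G4), the exponent in Theorem~\ref{thm:exact} is at least
$$
2\arsinh\sqrt{\frac{\mu}{L-\mu}}-2\arsinh\sqrt{\frac{\delta}{L-\mu}}=(2+o(1))\frac{\sqrt\mu-\sqrt\delta}{\sqrt L}\qquad(L/\mu\to\infty).
$$
For fixed $\delta/\mu<\frac14$, this exceeds the exponent $(1+o(1))\sqrt{\mu/L}$ that is optimal when only $\mu$ and $L$ are given~\cite{TD23,DT22}.

\paragraph{Unknown Clusters}
Condition~\eqref{eq:step} can be checked, so the rate can be attained without knowing $\Sigma$ or $\delta$. Suppose that we know only $\mu$, $L$, and some $\delta_0>0$ with $\mu\le\delta_0\le\delta$. When $\mu>0$ we may take $\delta_0=\mu$, which leaves exactly the inputs of~\eqref{eq:DO}.

List the pairs $(\Sigma',2\delta')$ with $\delta'=2^i\delta_0\le2L$, $i\geq0$, and $\mu\in\Sigma'\subset(\mu+\delta'\mathbb Z)\cap[\mu,L]$. Each pair defines a step based on Lemma~\ref{lem:inner}, as in the proof of Theorem~\ref{thm:main}(i), with parameters $\lambda',N'$. Add the gradient step, and sort this finite list by $\lambda'N'^2$. Always use the first remaining entry. If its output violates~\eqref{eq:step}, discard the entry and redo the step.

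Choose $\delta'\in[\delta,2\delta)$, and round $\Sigma$ down to the grid to obtain $\Sigma'$. Then $f\in\cF(\Sigma',2\delta')$, so this entry is never discarded. The $4\delta'$-neighborhood of $\Sigma'$ lies within $10\delta$ of $E$, so Lemma~\ref{lem:thicken} gives $\lambda'N'^2\le Cs^C\Leff$ for it. The gradient step is never discarded either. After enlarging the constant in $\hat L$, every entry used has $128\lambda'N'^2\le\hat L$.

Let $k_0$ be the sum of $N'$ over the list. At least $k-k_0$ of the first $k$ queries belong to accepted steps, so $\tau_j\ge(k-k_0)\sqrt{128/\hat L}$. Proposition~\ref{prop:outer} gives~\eqref{eq:main} for all $k\ge2k_0$. The delay $k_0$ does not depend on $f$, the dimension, or the accuracy, but it can be exponential in $L/\delta_0$.

\section{Conclusion}

Spectral gaps accelerate first-order methods on non-quadratic functions, at a resolution set by the variation of the Hessian. The resulting rate is exact in the perturbed-gradient model, and is determined up to the factor $Cs^C$ for convex functions. We do not know whether this factor is necessary, or whether unknown clusters can be handled with a polynomial delay. Theorem~\ref{thm:exact} also bears on the question about the stability of CG raised in~\cite{DO19note}: it identifies the best rate that any deterministic modification could have under errors of the form~\eqref{eq:oracle}. It does not analyze CG in floating-point arithmetic.

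\end{document}
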